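\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\lamG}{\lambda_1(A_G)}
\newcommand{\lamH}{\lambda_1(A_H)}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{Mean-Field Epidemics Under Laplacian Sparsification:\\
Sharp Worst-Case Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steier bounded how far a $(1\pm\eps)$-Laplacian sparsifier can move the adjacency
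spectral radius, and hence the mean-field epidemic threshold. We show that his
deterministic bound is asymptotically attained at every level of degree heterogeneity,
so the threshold can change by an unbounded factor. We then determine how well the
\emph{size} of the epidemic is preserved. Over all connected undirected graphs, all
infection rates and all $(1\pm\eps)$-Laplacian sparsifiers, the worst-case additive
error in the mean-field SIS endemic prevalence, and in the mean-field SIR final size, is
\[
\Theta\bigl(\eps^{4/9}\bigr).
\]
The upper bound does not depend on the number of vertices or on the degrees. The lower
bound holds for sparsifiers with $O(n/\eps^2)$ edges, even on simple graphs with a
delocalized Perron vector and a spectral gap of $0.99$ times the maximum degree. The
sharp exponent becomes $2/3$ when the original graph is at or below its threshold, and
$1/3$ for cut sparsifiers. At each fixed infection rate, effective-resistance sampling of
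a simple graph beats the worst case, with error $O(\eps^{2/3})$ with high probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

An epidemic on a dense contact network $G$ is cheaper to simulate on a sparse weighted
subgraph $H$. A natural choice is a \emph{$(1\pm\eps)$-Laplacian sparsifier}, meaning that
$(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G$. One with $O(n/\eps^2)$ edges always
exists~\cite{bss}, and one with $O(n\log n/\eps^2)$ edges can be sampled using effective
resistances~\cite{ss}. Epidemics, however, are nonlinear and are driven by the adjacency
matrix. In the $N$-intertwined mean-field approximation (NIMFA) of the SIS
process~\cite{ly,vm}, the infection probabilities at infection rate $\tau$ obey
\begin{equation}\label{eq:nimfa}
\dot x_i=(1-x_i)\,\tau(A_Gx)_i-x_i ,
\end{equation}
and the infection persists exactly when $\tau>1/\lamG$.

Steier~\cite{steier} studied what the Laplacian guarantee implies for this threshold.
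With $\Delta$ the maximum degree, he proved
\begin{equation}\label{eq:steier}
|\lamH-\lamG|\le\eps\,(2\Delta-\lamG).
\end{equation}
The relative error is therefore $O(\eps)$ when $\Delta=O(\lamG)$. He obtained stronger
bounds for sampled sparsifiers of graphs with a delocalized Perron vector and a large
spectral gap, and asked whether deleting edges can cause distortion much larger than
$\eps\lamG$ \cite[Open Problem~8.5]{steier}.

A short construction shows that it can, and that \eqref{eq:steier} cannot be improved.
This does not yet say whether sparsification is safe, because just above the threshold
the infection may be confined to a vanishing fraction of the vertices~\cite{goltsev}.
Conversely, an accurate threshold need not give an accurate number of cases. We
therefore ask:
\begin{quote}
\emph{By how much can a $(1\pm\eps)$-Laplacian sparsifier change the fraction of the
population that is infected?}
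\end{quote}

We know of no earlier bound on this quantity that is uniform over graphs. Mercier,
Scarpino and Moore~\cite{msm} found experimentally that effective-resistance sampling
reproduces stochastic SIR epidemics on a heterogeneous mobility network. Fitz-Gibbon et
al.~\cite{fg} optimize sparsifiers for linear diffusion and test them on coupled
oscillators. The closest theorems concern perturbations of kernels. Bollob\'as, Janson
and Riordan~\cite[Theorem~1.9]{bjr} proved that the survival probability of a multitype
Poisson branching process, which is also the mean-field SIR final size, is continuous in
the cut metric. Delmas, Dronnier and Zitt~\cite{ddz} proved stability results for the SIS
endemic state. These statements give no rate. Vizuete, Frasca and Garin~\cite{vfg} use
graphons to study the sensitivity to noise of the linearized SIS model.

\begin{remark}
As in~\cite{steier}, transmission along an edge of $H$ is proportional to its weight. All
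our results concern mean-field models with a common recovery rate.
\end{remark}

\paragraph{Contributions.}
We use \emph{prevalence} for the infected fraction in the SIS endemic state, or for the SIR
final size from an infinitesimal seed. For both models we find its worst-case additive
error up to absolute constants. In the table, $K\ge64$ is arbitrary, and $K=\infty$ is allowed.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Sparsifier & Restriction & Worst-case error & Theorems\\
\midrule
Laplacian & none & $\eps^{4/9}$ & \ref{thm:upper}, \ref{thm:lower}\\
Laplacian & $\tau\Delta\le K$ & $\min\{\eps^{4/9},\,\eps^{1/2}K^{1/12}\}$ & \ref{thm:upper}, \ref{thm:lower}\\
Laplacian & $\tau\Delta\le K$, $\tau\le1/\lamG$ & $\min\{\eps^{2/3},\,\eps K^{1/3}\}$ & \ref{thm:sub}, \ref{thm:sublower}\\
Cut & none & $\eps^{1/3}$ & \ref{thm:cut}\\
\bottomrule
\end{tabular}
\end{center}

\begin{enumerate}[label=(\alph*)]
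\item \emph{Deterministic bounds.}
Degrees drop out of the problem because, once multiplied by the probability of being
susceptible, the contact rates have bounded second moment on every graph
(Lemma~\ref{lem:apriori}). The $O(\eps^{4/9})$ bound also holds at all times for NIMFA
trajectories started from the all-infected state (Theorem~\ref{thm:dynamic}).

\item \emph{A probabilistic bound.}
For a simple graph and a fixed $\tau$, effective-resistance sampling has error
$O(\eps^{2/3})$ with high probability (Theorem~\ref{thm:sampling}). The sampler is thus more
accurate than its Laplacian guarantee can certify.

\item \emph{Lower bounds.}
The bound \eqref{eq:steier} is asymptotically attained for every ratio $\lamG/\Delta$
(Proposition~\ref{prop:threshold}), which answers Steier's problem. Our main construction
attains $\eps^{4/9}$. A small degree-preserving exchange of edges raises the infection
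level of a few hubs, and the hubs pass a comparable \emph{relative} increase to a large,
nearly critical community. Delocalization and a spectral gap do not prevent this.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the models. Sections~\ref{sec:det} and~\ref{sec:prob}
contain the upper bounds, and Section~\ref{sec:lower} the constructions.
Section~\ref{sec:cut} treats cut sparsifiers, and Section~\ref{sec:disc} lists
consequences and open questions.

\section{Preliminaries}\label{sec:prelim}

Products, functions and inequalities of vectors are taken coordinatewise. All vector
norms are averages:
\[
\av{f}=\frac1n\sum_if_i,\qquad \av{u,v}=\av{uv},\qquad \|f\|_p=\av{|f|^p}^{1/p}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A \emph{network} is an irreducible, symmetric, nonnegative $n\times n$ matrix $A$ with
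$n\ge2$. The main example is $A=\tau A_G$ for a connected weighted graph $G$, but diagonal
entries are allowed. Put $d=A\one$, $L=\diag(d)-A$ and $\En(f)=\av{f,Lf}$. Then
$0\le\En(f)\le2\av{df^2}$ for all $f$, and $\En(f)\le\av{df^2}$ when $f\ge0$. Primes denote
the same objects for a second network $A'$, and $\Phi=A'-A$.

\begin{definition}[Approximation]\label{def:approx}
For $\eps\in(0,1)$, the network $A'$ is an \emph{$\eps$-approximation} of $A$ if
$|d'-d|\le\eps d$ and $|\En'(f)-\En(f)|\le\eps\En(f)$ for all $f\in\mathbb R^n$. It is an
\emph{$\eps$-cut approximation} if the second condition is only required for
$f\in\{0,1\}^n$.
\end{definition}

For matrices with zero diagonal, the second condition implies the first. Thus $H$ is a
$(1\pm\eps)$-Laplacian (or cut) sparsifier of $G$ exactly when $\tau A_H$ is an
$\eps$-approximation (or $\eps$-cut approximation) of $\tau A_G$. We write $H\subseteq G$
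when $H$ is a reweighted subgraph. Since $\Phi=\diag(d'-d)-(L'-L)$, every
$\eps$-approximation satisfies
\begin{equation}\label{eq:bilinear}
|\av{u,\Phi v}|\le\eps\av{d|uv|}+\eps\sqrt{\En(u)\En(v)} .
\end{equation}
In particular, the operator norm of $\Phi$ is at most $3\eps\max_id_i$.

\begin{theorem}[Batson--Spielman--Srivastava~\cite{bss}]\label{thm:bss}
For every $\xi\in(0,1)$, every weighted graph $G$ on $n$ vertices has a
$(1\pm\xi)$-Laplacian sparsifier $H\subseteq G$ with $O(n/\xi^2)$ edges.
\end{theorem}

\begin{definition}[Epidemic state]
Let $g(t)=t/(1-t)$ for SIS and $g(t)=-\log(1-t)$ for SIR. The \emph{state} $x(A)$ is the
largest solution in $[0,1)^n$ of
\[
g(x)=Ax .
\]
The \emph{prevalence} on $G$ at rate $\tau$ is $\rho_G(\tau)=\av{x(\tau A_G)}$.
\end{definition}

For SIS this is the equilibrium equation of \eqref{eq:nimfa}. For SIR it is the final-size
equation $x=1-e^{-Ax}$. Statements apply to both models unless one is named. In both,
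\begin{equation}\label{eq:series}
g(t)=\sum_{j\ge1}g_jt^j,\qquad g_1=1,\quad g_2\ge\tfrac12,\quad 0\le g_j\le1 .
\end{equation}
Let $\sigma(t)=t/g(t)$, with $\sigma(0)=1$. This equals $1-t$ for SIS and
$\int_0^1(1-t)^r\,dr$ for SIR. Hence, for $0\le s\le t<1$,
\begin{equation}\label{eq:sigma}
1-t\le\sigma(t)\le1,\qquad \sigma(s)-\sigma(t)\ge\beta(t-s),
\end{equation}
where $\beta=1$ for SIS and $\beta=1/2$ for SIR. The next lemma is classical
(see~\cite{ly} for SIS).

\begin{lemma}[Subsolutions and uniqueness]\label{lem:basic}
The state exists and dominates every $y\in[0,1)^n$ with $g(y)\le Ay$. It is zero if
$\lambda_1(A)\le1$. Otherwise it is positive and is the only nonzero solution of $g(x)=Ax$.
\end{lemma}

\begin{proof}
The iterates of the monotone map $x\mapsto g^{-1}(Ax)$, started at $\one$, decrease to a
solution and stay above every such $y$. A nonzero solution is positive by irreducibility
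and satisfies $Ax>x$, which forces $\lambda_1(A)>1$. If $\lambda_1(A)>1$, a small multiple
of the Perron vector can serve as $y$. Finally, two solutions $0<y\le x$ satisfy
$\av{yg(x)-xg(y)}=0$ by symmetry of $A$. Since $g(t)/t$ is strictly increasing, $y=x$.
\end{proof}

\section{Deterministic Bounds}\label{sec:det}

For $\eps\in(0,1)$ and $K\in[1,\infty]$, define
\[
\omega(\eps,K)=\min\{\eps^{4/9},\ \eps^{1/2}K^{1/12}\}.
\]
We start from the familiar fact that the effective reproduction number at equilibrium is
at most one. It gives control of the degrees on every network.

\begin{lemma}[A priori bounds]\label{lem:apriori}
If $x\in[0,1)^n$ and $x\ge x(A)$, then
\[
A\preceq\diag(1/\sigma(x)),\qquad \|d\,\sigma(x)\|_2\le2,\qquad \En(x)\le2 .
\]
\end{lemma}

\begin{proof}
As $\sigma$ is decreasing, it suffices to prove the first two claims for $x=x(A)$. Write
$\sigma=\sigma(x)$ and $B=\diag(\sqrt\sigma)A\diag(\sqrt\sigma)$. If $x=0$, then $B=A$ and
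$\lambda_1(B)\le1$. Otherwise $x/\sqrt\sigma$ is a positive eigenvector of $B$ with
eigenvalue $1$. In both cases $B$ has operator norm at most $1$ by Perron--Frobenius, which
gives the first claim. By \eqref{eq:sigma},
\[
0\le\sigma d=\sigma\,Ax+\sigma\,A(\one-x)\le x+\sqrt\sigma\,\bigl(B\sqrt\sigma\bigr),
\]
and each term on the right has norm at most $1$. The third claim follows from the second,
since $\En(x)=\En(\one-x)\le\av{d(1-x)^2}\le\av{d\,\sigma(x)}$.
\end{proof}

In the next two lemmas $x,y\in[0,1)^n$ satisfy $x\ge x(A)$ and $y\ge x(A')$, and
\begin{equation}\label{eq:M}
u=(y-x)_+,\qquad M=\Bigl\langle\frac{y\,u^2}{\sigma(x)\sigma(y)}\Bigr\rangle .
\end{equation}
Where $u>0$ we have $u\le y$ and $\sigma(y)\le\sigma(x)$, so
$M\ge\av{yu^2/\sigma(x)^2}\ge\|u\|_3^3$. Put $F(x)=Ax-g(x)$ and $F'(y)=A'y-g(y)$.
The following argument uses the monotonicity of $g(t)/t$, in the spirit of the uniqueness
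theorem of Brezis and Oswald~\cite{bo} for sublinear elliptic equations.

\begin{lemma}[Comparison inequality]\label{lem:compare}
For any two networks $A$ and $A'$,
\[
\av{u,F'(y)-F(x)}\le\av{u,\Phi y}-\beta M .
\]
In particular, $M\le2\av{u,\Phi y}$ when $x=x(A)$ and $y=x(A')$.
\end{lemma}

\begin{proof}
We have $F'(y)-F(x)=\Phi y+A(y-x)-(g(y)-g(x))$. Nonnegativity of $A$ and
Lemma~\ref{lem:apriori} give $\av{u,A(y-x)}\le\av{u,Au}\le\av{u^2/\sigma(x)}$. Where $u>0$,
\eqref{eq:sigma} gives
\[
g(y)-g(x)-\frac{u}{\sigma(x)}
=y\Bigl(\frac1{\sigma(y)}-\frac1{\sigma(x)}\Bigr)
\ge\frac{\beta\,y\,u}{\sigma(x)\sigma(y)} .
\]
Multiply by $u$ and average.
\end{proof}

\begin{lemma}[Size of the perturbation]\label{lem:perturb}
Let $K\in[1,\infty]$ and $\max_id_i\le K$. Then
\begin{equation}\label{eq:holder}
\av{du^2}\le\av{duy}\le2M^{1/2},\qquad \av{du^2}\le(4K)^{1/3}M^{2/3},
\end{equation}
where the last bound is omitted if $K=\infty$. If $A'$ is an $\eps$-approximation of $A$ with
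$\eps\le1/2$, then
\[
\av{u,\Phi y}\le M/4+C\,\omega(\eps,K)^3 .
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(x)$. By Lemma~\ref{lem:apriori} and H\"older's inequality,
\[
\av{duy}\le\|d\sigma\|_2\,\|uy/\sigma\|_2\le2M^{1/2},\qquad
\av{du^2}\le\av{d^3\sigma^4}^{1/3}\av{u^3/\sigma^2}^{2/3}\le(4K)^{1/3}M^{2/3}.
\]
Next, $\En(u)\le\av{du^2}$, and Lemma~\ref{lem:apriori} for $A'$ gives
$\En(y)\le2\En'(y)\le4$. So \eqref{eq:bilinear} yields
\[
\av{u,\Phi y}\le2\eps M^{1/2}+3\eps\min\{M^{1/4},\,K^{1/6}M^{1/3}\}.
\]
By Young's inequality, the first term is at most $M/8+8\eps^2$ and the second is at most
$M/8+C\min\{\eps^{4/3},\eps^{3/2}K^{1/4}\}$. This minimum equals $\omega(\eps,K)^3$ and is at
least $\eps^2$.
\end{proof}

\begin{theorem}[Stability of the epidemic state]\label{thm:upper}
Let $A'$ be an $\eps$-approximation of $A$, and let $\max_id_i\le K$ with $K\in[1,\infty]$.
Then
\[
\|x(A')-x(A)\|_3\le C\,\omega(\eps,K).
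\]
In particular, every $(1\pm\eps)$-Laplacian sparsifier $H$ of a connected weighted graph $G$
satisfies
\[
\sup_{\tau>0}|\rho_H(\tau)-\rho_G(\tau)|\le C\eps^{4/9}.
\]
\end{theorem}

\begin{proof}
The claim is trivial for $\eps>1/4$. Otherwise take $x=x(A)$ and $y=x(A')$.
Lemmas~\ref{lem:compare} and~\ref{lem:perturb} give $M\le M/2+C\omega^3$, so
$\|(y-x)_+\|_3\le C\omega$. Since $A$ is a $2\eps$-approximation of $A'$ and
$\max_id_i'\le2K$, the same argument bounds $(x-y)_+$.
\end{proof}

A sparsifier can sustain an epidemic that dies out on the original graph. Such an
epidemic obeys a stronger bound.

\begin{theorem}[Spurious epidemics]\label{thm:sub}
In the setting of Theorem~\ref{thm:upper}, suppose that $\lambda_1(A)\le1$. Then
$\|x(A')\|_3\le C\min\{\eps^{2/3},\eps K^{1/3}\}$.
\end{theorem}

\begin{proof}
Take $x=0$ and $y=u=x(A')$. By Lemma~\ref{lem:compare}, \eqref{eq:bilinear} and
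\eqref{eq:holder},
\[
M\le2\av{u,\Phi u}\le4\eps\av{du^2}\le4\eps\min\{2M^{1/2},(4K)^{1/3}M^{2/3}\}.
\]
Solve for $M$ and use $\|u\|_3^3\le M$.
\end{proof}

\begin{theorem}[NIMFA trajectories from above]\label{thm:dynamic}
In the setting of Theorem~\ref{thm:upper}, let $\dot x=(1-x)Ax-x$ and $\dot y=(1-y)A'y-y$.
Suppose that $x(0)=y(0)\in[0,1]^n$ dominates the SIS states of both networks, as $\one$ does.
Then
\[
\sup_{t\ge0}\|y(t)-x(t)\|_2\le C\,\omega(\eps,K).
\]
\end{theorem}

\begin{proof}
We may assume $\eps\le1/4$ and, by continuity in the initial condition, $x(0)\in[0,1)^n$.
The flows leave $[0,1)^n$ invariant. They are cooperative and hence preserve
order~\cite{smith}, so $x(t)\ge x(A)$ and $y(t)\ge x(A')$ for all $t$. Define $u$ and $M$ by
\eqref{eq:M}, and put
\[
z_r=(1-r)x+ry,\qquad m=\int_0^1\frac{dr}{1-z_r},\qquad Q=\av{mu^2}.
\]
The vector $m(y-x)=\log(1-x)-\log(1-y)$ has time derivative $F'(y)-F(x)$. Therefore
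\[
\dot Q=2\av{u,F'(y)-F(x)}-\av{\dot m\,u^2}.
\]
Where $u>0$ we have $-\dot z_r\le z_r\le y$, so
\[
-\dot m\le y\int_0^1\frac{dr}{(1-z_r)^2}=\frac{y}{(1-x)(1-y)} .
\]
Thus $-\av{\dot m\,u^2}\le M$. Lemmas~\ref{lem:compare} and~\ref{lem:perturb}, with
$\beta=1$, now give $\dot Q\le-M/2+C\omega^3$.

By Cauchy--Schwarz, $1\le m\le((1-x)(1-y))^{-1/2}$. Hence
$Q^{3/2}\le\av{m^{3/2}u^3}\le M$, and
\[
\dot Q\le-\tfrac12Q^{3/2}+C\omega^3,\qquad Q(0)=0 .
\]
It follows that $\|u\|_2^2\le Q\le C\omega^2$ at all times. Exchange the two networks to
bound $(x-y)_+$.
\end{proof}

\section{Probabilistic Bound for Effective-Resistance Sampling}\label{sec:prob}

Let $G$ be a connected simple graph with effective resistances $R_e$. The sampler
of~\cite{ss} makes $q$ independent draws. Each draw picks edge $e$ with probability
$p_e=R_e/(n-1)$ and adds $1/(qp_e)$ to its weight in $H$. For $q\ge Cn\log n/\eps^2$, the
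output is a $(1\pm\eps)$-Laplacian sparsifier with high probability~\cite{ss,tropp}.

\begin{theorem}[Sampling bound]\label{thm:sampling}
Fix $\tau>0$, $\eps\le1/4$ and $q\ge n\log n/\eps^2$. Outside an event of probability at
most $2/n$, if the sampled graph $H$ is a $(1\pm\eps)$-Laplacian sparsifier of $G$, then
\[
\|x(\tau A_H)-x(\tau A_G)\|_3\le C\eps^{2/3}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Concentration at the true state.}
Let $A=\tau A_G$, $A'=\tau A_H$ and $x=x(A)$. An edge at vertex $i$ has
$R_e\ge1/\deg_G(i)=\tau/d_i$ (see \cite[Lemma~6.1]{steier}). So $(A'x)_i$ is a sum of
independent terms in $[0,nd_i/q]$ with total mean $g(x_i)$, and its variance is at most
$nd_ig(x_i)/q$. By Bernstein's inequality and a union bound, with probability at least
$1-2/n$,
\begin{equation}\label{eq:bernstein}
|\Phi x|\le C\bigl(\eps\sqrt{dx/\sigma(x)}+\eps^2d\bigr).
\end{equation}

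\textbf{Step 2: Comparison.}
Assume \eqref{eq:bernstein} and that $H$ is a sparsifier. Put $y=x(A')$, $\delta=y-x$ and
\[
T=\Bigl\langle\frac{\max\{x,y\}\,\delta^2}{\sigma(x)\sigma(y)}\Bigr\rangle\ge\|\delta\|_3^3 .
\]
Adding Lemma~\ref{lem:compare} for the two orders of the networks gives
\[
T/2\le\av{\delta_+,\Phi y}-\av{(-\delta)_+,\Phi x}
=\av{\delta,\Phi x}+\av{\delta_+,\Phi\delta}.
\]
Using $d\le2d'$ and \eqref{eq:holder} in both orders, we get $\av{d\delta^2}\le6T^{1/2}$.
So \eqref{eq:bilinear} bounds the last term by $C\eps T^{1/2}$. By Cauchy--Schwarz and
Lemma~\ref{lem:apriori},
\[
\av{|\delta|\sqrt{dx/\sigma(x)}}\le T^{1/2}\av{d\,\sigma(y)}^{1/2}\le2T^{1/2},\qquad
\av{d|\delta|}\le\av{d\,\sigma(x)+d\,\sigma(y)}\le6 .
\]
With \eqref{eq:bernstein}, this gives $T\le C(\eps T^{1/2}+\eps^2)$, so $T\le C\eps^2$.
\end{proof}

\section{Lower Bounds and Tightness}\label{sec:lower}

\subsection{From Templates to Graphs}

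A \emph{template} consists of at least two \emph{types}, finite in number, with rational
masses $\pi_a>0$ and an irreducible symmetric matrix of weights $w_{ab}\ge0$. Let $N$ be
such that all $N\pi_a$ are integers. The \emph{blow-up} $\bar A$ is the network with
$N\pi_a$ vertices of type $a$ and entry $w_{ab}/(N\pi_a\pi_b)$ between any vertices of types
$a$ and $b$, including on the diagonal. On vectors that are constant on types,
\[
(\bar Ax)_a=\frac1{\pi_a}\sum_bw_{ab}x_b .
\]
Its degrees $d_a$, its spectral radius and its state do not depend on $N$. If $f$ has mean
$f_a$ and variance $s_a^2$ on type $a$, then
\begin{equation}\label{eq:blowup}
\frac1N f^\top\bar Lf=\sum_{a<b}w_{ab}(f_a-f_b)^2+\sum_a\pi_ad_as_a^2 .
\end{equation}

\begin{lemma}[Realization]\label{lem:realize}
Fix $\xi\in(0,1)$ and two templates $w,w'$ with the same masses, such that $w'_{ab}=0$
whenever $w_{ab}=0$. Let $p=\max_{a,b}w_{ab}/(\pi_a\pi_b)$ and $\tau_0=p/N$. As $N\to\infty$,
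there are a connected simple graph $G$ and $H\subseteq G$ with at most $Cn/\xi^2$ edges such
that $\tau_0A_G$ is an $o(1)$-approximation of $\bar A$ and $\tau_0A_H$ is a
$\xi$-approximation of $\bar A'$.
\end{lemma}

\begin{proof}
Join distinct vertices of types $a,b$ independently with probability
$w_{ab}/(p\pi_a\pi_b)$. The entries of $\tau_0A_G-\bar A$ are $O(1/N)$, and those above the
diagonal are independent and centered. By the scalar and matrix Bernstein
inequalities~\cite{tropp}, its row sums and operator norm are $O(\sqrt{\log N/N})$ with
probability $1-o(1)$. The degrees of $\bar A$ and, by \eqref{eq:blowup}, the nonzero
eigenvalues of $\bar L$ are bounded below independently of $N$. Both Laplacians vanish on
constants. Hence $\tau_0A_G$ is an $o(1)$-approximation of $\bar A$, and $G$ is connected.

Give each edge of $G$ between types $a,b$ the weight $w'_{ab}/w_{ab}$. By the same argument,
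$\tau_0$ times the resulting adjacency matrix is an $o(1)$-approximation of $\bar A'$ with
probability $1-o(1)$. Apply Theorem~\ref{thm:bss} to this weighted graph with accuracy
$\xi/2$.
\end{proof}

\subsection{Tightness of the Threshold Bound}

\begin{proposition}[Steier's bound is attained]\label{prop:threshold}
Fix $\eps,r\in(0,1)$, $\zeta>0$ and a sign $\pm$. There are arbitrarily large connected
simple graphs $G$ with $\Theta(n^2)$ edges, and $(1\pm\eps)$-Laplacian sparsifiers
$H\subseteq G$ with $O(n)$ edges, such that
\[
\Bigl|\frac{\lamG}{\Delta}-r\Bigr|\le\zeta,\qquad
\Bigl|\frac{\lamH}{\Delta}-\bigl(r\pm\eps(2-r)\bigr)_+\Bigr|\le\zeta ,
\]
with the chosen sign in the second inequality. The implied constants depend on
$\eps,r,\zeta$.
\end{proposition}

\begin{proof}
Take masses $\pi_1=\mu<1$ and $\pi_2=1$, and weights $w_{11}=\mu r$, $w_{12}=\mu(1-r)$,
$w_{22}=0$. The maximum degree is $d_1=1$. For $0<|e|<\eps$, put
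\[
w'_{12}=(1-e)w_{12},\qquad w'_{11}=\mu\,\bigl(r+e(2-r)\bigr)_+,\qquad w'_{22}=0 .
\]
If $w'_{11}>0$, then $d_1'=1+e$. Otherwise $e<0$ and $1+e\le d_1'\le1-e$. By
\eqref{eq:blowup}, $\bar A'$ is an $|e|$-approximation of $\bar A$. The off-diagonal blocks
have operator norm at most $2\sqrt\mu$, so the two spectral radii are $r+O(\sqrt\mu)$ and
$w'_{11}/\mu+O(\sqrt\mu)$. Take $e$ close to $\pm\eps$, take $\mu$ and $\xi$ small, and apply
Lemma~\ref{lem:realize}. The spectral radii carry over by the operator-norm bound after
\eqref{eq:bilinear}.
\end{proof}

With the plus sign and $\zeta\to0$, the ratio $(\lamH-\lamG)/(\eps\lamG)$ tends to $2/r-1$,
which is unbounded as $r\to0$. This answers \cite[Open Problem~8.5]{steier} affirmatively.

\subsection{Lower Bound for the Prevalence}

Fix an integer $k\ge64$ and reals $h\in(0,1/10]$ and $z\in[1/2,1)$. Put
\[
\eta=h^2/k^2,\qquad \gamma=hk^{-2/3},\qquad\text{so that}\quad
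\eta h=\gamma^3\quad\text{and}\quad\gamma\le1/160 .
\]
We prescribe the state $x$ first and then fit a template to it.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
Type $a$ & 1 & 2 & 3 & 4 & 5\\
Role & strong source & weak source & hubs & followers & community\\
\midrule
Mass $\pi_a$ & $1$ & $1$ & $k^{-2}$ & $1$ & $1$\\
State $x_a$ & $z$ & $1/4$ & $h$ & $h/k$ & $\gamma$\\
\bottomrule
\end{tabular}
\end{center}
The nonzero weights between distinct types are
\[
w_{12}=\frac14,\qquad w_{34}=\frac1{4k},\qquad w_{35}=\frac1{4k^{4/3}},\qquad
w_{13}=w_{14}=w_{23}=w_{24}=\eta .
\]
For $a=1,\dots,5$, the input $\pi_a^{-1}\sum_{b\ne a}w_{ab}x_b$ from the other types is at
most, respectively,
\[
\frac1{16}+2\gamma^3,\qquad \frac14+2\gamma^3,\qquad \frac h2+\frac54h^2,\qquad
\frac{x_4}4+\frac54x_4^2,\qquad \frac{\gamma}{4k^{2/3}} .
\]
Each is less than $x_a+x_a^2/2\le g(x_a)$. We can therefore choose $w_{aa}>0$ so that
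$\bar Ax=g(x)$, and then $x=x(\bar A)$ by Lemma~\ref{lem:basic}. If $z=1/2$, then
$w_{aa}/\pi_a\le g(x_a)/x_a\le2$ for all $a$, and all degrees are at most $k/2$.

The second template differs in four weights:
\[
w'_{13}=w'_{24}=2\eta,\qquad w'_{14}=w'_{23}=0 .
\]
The hubs now meet only the strong source, and the followers only the weak one. All
degrees are unchanged. The much larger weights $w_{12}$ and $w_{34}$ hide this exchange
from the Laplacian.

\begin{lemma}[Effect of the exchange]\label{lem:exchange}
The network $\bar A'$ is a $4h^2k^{-3/2}$-approximation of $\bar A$, and
\[
\av{x(\bar A')}-\av{x(\bar A)}\ge\gamma/1000 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The Laplacian.}
By \eqref{eq:blowup},
\begin{equation}\label{eq:switch}
\frac1N f^\top(\bar L'-\bar L)f=-2\eta(f_1-f_2)(f_3-f_4).
\end{equation}
By the AM--GM inequality, the absolute value of the right side is at most
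\[
4\eta\sqrt k\,\bigl[w_{12}(f_1-f_2)^2+w_{34}(f_3-f_4)^2\bigr].
\]
This proves the first claim.

\textbf{Step 2: A subsolution.}
Let $y_a=\theta_ax_a$, where
\[
\theta_1=\theta_2=1-64\gamma^3\ge0.99,\qquad \theta_3=1.02,\qquad
\theta_4=\theta_5=1.02-h/8\ge1.0075 .
\]
Since $\bar Ax=g(x)$, we have $(\bar A'y)_a-g(y_a)=I_a-J_a$, with
\[
I_a=\frac1{\pi_a}\sum_{b\ne a}(\theta_bw'_{ab}-\theta_aw_{ab})x_b,\qquad
J_a=g(\theta_ax_a)-\theta_ag(x_a).
\]
We check that $I_a\ge J_a$. For $a=1,2$, \eqref{eq:series} and $x_a\ge1/4$ give
\[
J_a\le-\tfrac12\theta_a(1-\theta_a)x_a^2\le-2\theta_a\gamma^3
\le-\theta_a\eta(x_3+x_4)\le I_a .
\]
For $a=3,4,5$, \eqref{eq:series} and $x_a\le1/10$ give
\[
J_a\le\sum_{j\ge2}(\theta_a^j-\theta_a)x_a^j
=\frac{\theta_a(\theta_a-1)x_a^2}{(1-x_a)(1-\theta_ax_a)}\le\frac{x_a^2}{32}.
\]
On the other hand,
\begin{align*}
I_3&=h^2\Bigl[2\theta_1z-1.02\Bigl(z+\frac14\Bigr)\Bigr]-\frac h8\cdot\frac h2
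\ge h^2(0.96z-0.3175)\ge\frac{x_3^2}{32},\\
I_4&\ge\frac1{4k}\cdot\frac h8\cdot h-1.02\cdot\frac54\,\eta
=x_4^2\Bigl(\frac k{32}-1.275\Bigr)\ge\frac{x_4^2}{32},\\
I_5&=\frac1{4k^{4/3}}\cdot\frac h8\cdot h=\frac{x_5^2}{32}.
\end{align*}
So $x(\bar A')\ge y$ by Lemma~\ref{lem:basic}.

\textbf{Step 3: The prevalence.}
Keeping only the gain on type $5$ and the losses on types $1$ and $2$,
\[
(4+k^{-2})\av{y-x}\ge0.0075\,\gamma-\tfrac54\cdot64\gamma^3\ge0.004375\,\gamma .\qedhere
\]
\end{proof}

\begin{theorem}[The exponent $4/9$ is sharp]\label{thm:lower}
Let $\eps\in(0,1)$ and $K\in[64,\infty]$, and fix either model. For infinitely many $n$ there
are a connected simple graph $G$, a rate $\tau$ with $\tau\Delta\le K$, and a
$(1\pm\eps)$-Laplacian sparsifier $H\subseteq G$ with $O(n/\eps^2)$ edges such that
\[
\rho_H(\tau)-\rho_G(\tau)\ge c\,\omega(\eps,K).
\]
When $K=\infty$, we may also require that $\lamG$ and $\lamG-\lambda_2(A_G)$ are both at least
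$0.99\Delta$, and that the Perron vector of Euclidean length one has all entries at most
$3/\sqrt n$.
\end{theorem}

\begin{proof}
We may assume $\eps\le10^{-5}$, since the example for this value serves for all larger
ones. Take
\[
z=\tfrac12,\qquad k=\bigl\lfloor\min\{K,(50\eps)^{-2/3}\}\bigr\rfloor\ge64,\qquad
h=(\eps k^{3/2}/8)^{1/2}\le\tfrac1{20}.
\]
By Lemma~\ref{lem:exchange}, $\bar A'$ is an $\eps/2$-approximation of $\bar A$, and their
prevalences differ by at least $\gamma/1000$, where
\[
\gamma=(\eps/8)^{1/2}k^{1/12}\ge c\,\omega(\eps,K).
\]
Apply Lemma~\ref{lem:realize} with $\xi=c_1\eps$, where $c_1\le1/4$, and set $\tau=\tau_0$.
For large $N$, the graph $H$ is a $(1\pm\eps)$-Laplacian sparsifier of $G$ and
$\tau\Delta\le K$. By Theorem~\ref{thm:upper},
\[
|\rho_G(\tau)-\av{x(\bar A)}|=o(1),\qquad
|\rho_H(\tau)-\av{x(\bar A')}|\le Cc_1^{4/9}\omega(\eps,K).
\]
A small absolute constant $c_1$ makes the second error less than $\gamma/2000$. This proves
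the first claim.

When $K=\infty$, the argument works for every $z\in[1/2,1)$ with the same constants. As
$z\to1$, we have $w_{11}\to\infty$, while all other weights stay bounded in terms of $\eps$.
So $\lambda_1(\bar A)$ and the maximum degree are $w_{11}+O_\eps(1)$, and
$\lambda_2(\bar A)=O_\eps(1)$. Fixing $z$ close to $1$ and then taking $N$ large gives both
eigenvalue bounds. It also gives $p=w_{11}$, so type $1$ is a clique on $N\ge n/5$ vertices
and $\lamG\ge N-1$. By the eigenvalue equation and Cauchy--Schwarz, each entry of the
Perron vector is at most $\sqrt\Delta/\lamG\le(0.99(N-1))^{-1/2}\le3/\sqrt n$.
\end{proof}

\begin{remark}[Post-processing does not help]\label{rem:post}
In the random graph $G$ above, delete the edges of types $14$ and $23$, and add random edges
so as to double the edge probabilities of types $13$ and $24$. This is possible because
$p\ge k/4$. The result is a simple graph $G'$ containing $H$. By the proof of
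Lemma~\ref{lem:realize}, $\tau A_{G'}$ is an $o(1)$-approximation of $\bar A'$ with
probability $1-o(1)$. So $H$ is a $(1\pm\eps)$-Laplacian sparsifier of two simple graphs whose
prevalences differ by at least $c\,\omega(\eps,K)$. Any estimate computed from $H$ and $\tau$
alone is wrong by half of this on one of them.
\end{remark}

\subsection{Lower Bound for Spurious Epidemics}

\begin{theorem}[The exponent $2/3$ is sharp]\label{thm:sublower}
Let $\eps\in(0,1)$ and $K\in[64,\infty]$. For infinitely many $n$ there are a connected simple
graph $G$ with $\Delta/\lamG\le K$ and a $(1\pm\eps)$-Laplacian sparsifier $H\subseteq G$ with
$O(n/\eps^4)$ edges such that, at $\tau=1/\lamG$,
\[
\rho_G(\tau)=0,\qquad \rho_H(\tau)\ge c\min\{\eps^{2/3},\eps K^{1/3}\}.
\]
\end{theorem}

\begin{proof}
We may assume $\eps\le1/64$. Let $k=\lfloor\min\{K,1/\eps\}\rfloor$ and $h=\eps k/8\le1/8$.
Keep only the types $3,4,5$, with the same masses and the same $w_{34},w_{35}$, and set
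\[
w_{33}=\frac1{2k^2},\qquad w_{44}=\frac34,\qquad w_{55}=1-\frac1{4k^{2/3}} .
\]
The positive vector $(1,k^{-1},k^{-2/3})$ is fixed by $\bar A$, so $\lambda_1(\bar A)=1$.
Obtain $w'$ by adding $h/k^2$ to $w_{33}$. This adds $h$ to $d_3\ge k/4$, so $\bar A'$ is an
$\eps/2$-approximation of $\bar A$ by \eqref{eq:blowup}. Both have degrees at most $k/2$.

Let $y=\frac h8\bigl(1,(1-h)k^{-1},(1-h)k^{-2/3}\bigr)$. The three ratios
$(\bar A'y)_a/y_a$ are
\[
1+\frac h2,\qquad 1+\frac{h}{4(1-h)},\qquad 1+\frac{h}{4(1-h)k^{2/3}} .
\]
Each is at least $1+2y_a\ge g(y_a)/y_a$. By Lemma~\ref{lem:basic},
$\av{x(\bar A')}\ge y_5/3\ge c\,\eps k^{1/3}$.

Apply Lemma~\ref{lem:realize} with $\xi=c_1\eps^2$. Since $\tau=(1+o(1))\tau_0$, the network
$\tau A_H$ is a $2\xi$-approximation of $\bar A'$ for large $N$. By Theorem~\ref{thm:upper},
$\rho_H(\tau)$ differs from $\av{x(\bar A')}$ by at most $Cc_1^{1/2}\eps k^{1/12}$. Take $c_1$
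to be a small absolute constant.
\end{proof}

\section{Comparison with Cut Sparsification}\label{sec:cut}

Cut sparsifiers~\cite{bk} also preserve the prevalence, but with a strictly smaller
exponent.

\begin{theorem}[The exponent for cuts is $1/3$]\label{thm:cut}
If $A'$ is an $\eps$-cut approximation of $A$, then $\|x(A')-x(A)\|_3\le C\eps^{1/3}$.
Conversely, for each $\eps\in(0,1)$ and either model there are arbitrarily large connected
simple graphs $G$, rates $\tau$, and $(1\pm\eps)$-cut sparsifiers $H\subseteq G$ with
$O(n/\eps^2)$ edges such that $\rho_H(\tau)-\rho_G(\tau)\ge c\,\eps^{1/3}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Assume $\eps\le1/4$. For a vertex set $Z$, let $\vol Z=\sum_{i\in Z}d_i$ and
$\psi(Z)=\one_Z^\top(L'-L)\one_Z$, so that $|\psi(Z)|\le\eps\vol Z$. The identity
\[
2\,\one_X^\top(L'-L)\one_Y=\psi(X\cup Y)+\psi(X\cap Y)-\psi(X\setminus Y)-\psi(Y\setminus X)
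\]
gives $|\one_X^\top(L'-L)\one_Y|\le\eps(\vol X+\vol Y)$. Take $x=x(A)$, $y=x(A')$ and $u,M$ as
in \eqref{eq:M}. Integrating over the level sets of $u$ and $\one-y$,
\[
\av{u,\Phi y}=\av{(d'-d)uy}+\av{u,(L'-L)(\one-y)}\le2\eps\av{du}+\eps\av{d(1-y)} .
\]
Since $u\le\sigma(x)$ and $d(1-y)\le2d'\sigma(y)$, Lemma~\ref{lem:apriori} bounds this by
$8\eps$. Lemma~\ref{lem:compare} then gives $\|u\|_3^3\le16\eps$. Exchanging the networks, with
$2\eps$ in place of $\eps$, bounds $(x-y)_+$.

\emph{Lower bound.}
Assume $\eps\le10^{-4}$, and use the five-type template with $z=1/2$, $h=1/10$ and
$k=\lceil\eps^{-1/2}\rceil$. If $f$ is the indicator of a set, the entries between types $1$
and $2$ contribute
\[
\tfrac14\bigl[f_1(1-f_2)+f_2(1-f_1)\bigr]\ge\tfrac14|f_1-f_2|
\]
to $f^\top\bar Lf/N$. Also $|f_3-f_4|\le1$. By \eqref{eq:switch}, $\bar A'$ is an $8\eta$-cut
approximation of $\bar A$, and $8\eta\le\eps/2$. Here $\gamma\ge c\,\eps^{1/3}$. Realize the
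templates with $\xi=c_1\eps$, as in Theorem~\ref{thm:lower}. This changes the prevalences by at
most $Cc_1^{4/9}\eps^{4/9}+o(1)$, which is less than $\gamma/2000$ for a small absolute
constant $c_1$.
\end{proof}

\begin{remark}[A rate for branching processes]
For SIR, $\av{x(A)}$ is the survival probability $\rho(\kappa)$ of~\cite{bjr} for the step
kernel $\kappa$ with values $nA_{ij}$. Since $u,y\in[0,1]^n$, Lemma~\ref{lem:compare} gives
\[
|\rho(\kappa)-\rho(\kappa')|\le\bigl(2\|\kappa-\kappa'\|_\square\bigr)^{1/3},
\qquad \|W\|_\square=\sup_{X,Y}\Bigl|\int_{X\times Y}W\Bigr| .
\]
By the $L^1$-continuity of $\rho$ \cite[Theorem~1.10]{bjr}, this extends to all symmetric,
nonnegative, integrable kernels on $[0,1]^2$. It is a quantitative form
of~\cite[Theorem~1.9]{bjr}. The exponent is optimal, because the templates just used are at
$L^1$-distance $O(\eta)$ and have $\gamma=(\eta/10)^{1/3}$.
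\end{remark}

\section{Discussion and Open Problems}\label{sec:disc}

\subsection{Implications for Epidemic Modeling}

The accuracy of the threshold is a poor guide to the accuracy of the prevalence. In
Proposition~\ref{prop:threshold} the threshold is wrong by an arbitrarily large factor, yet
the whole prevalence curve is correct to within $O(\eps^{4/9})$. In the last part of
Theorem~\ref{thm:lower}, \eqref{eq:steier} shows that the spectral radius has relative error
at most $1.03\eps$, yet the prevalence error is as large as it can be, up to a constant.

To guarantee prevalence error $\delta$ at all rates from the Laplacian inequality alone,
accuracy $\eps$ of order $\delta^{9/4}$ is necessary and sufficient. By Theorem~\ref{thm:bss},
one subgraph with $O(n/\delta^{9/2})$ edges then serves for all rates and both models.

\subsection{Open Questions}

\begin{enumerate}[label=(\arabic*)]
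\item \textbf{The exponent for sampling.}
We have no lower bound matching Theorem~\ref{thm:sampling}. Is the prevalence error of
effective-resistance sampling $O(\eps)$ on every graph?

\item \textbf{Growing epidemics.}
Theorem~\ref{thm:dynamic} starts above equilibrium. What is the optimal bound, uniform in
time, when every vertex starts with the same small infection probability?

\item \textbf{Purpose-built sparsifiers.}
Our lower bounds limit what the Laplacian and cut guarantees imply. How many edges does an
arbitrary reweighted subgraph need in order to preserve the state at all rates?
\end{enumerate}

\subsection{Scope}

The lower bounds are worst-case statements. Their infection rate places a large community
close to its own threshold, and we have not optimized their constants. We make no claim
about the exact stochastic SIS and SIR processes, for which heavy edges in $H$ can make the
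mean-field approximation itself inaccurate.

\end{document}
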